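# Efficient Regulation of eXplainable AI Must Harm Consumers Unless It Uses Their Tastes: An Inverse-Square Law for Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much welfare can the regulation of eXplainable AI (XAI) deliver, and who pays for it? We study the covered duopoly of Mohammadi, Malik, Derdenger and Srinivasan, in which firms choose quality and then price. We let the policy-maker fix in advance the explanation that each firm gives to each customer. Quality is bounded and has a smooth, strongly convex cost. Tastes for quality may have any density bounded above and away from zero on an interval, and firms may randomize. A standard is *taste-blind* if it does not depend on a customer's taste for quality. When explanations matter enough, taste-blind standards can bring welfare within any $\gamma>0$ of the first best while almost all customers receive full explanations. However, the lowest average price at which this is possible grows exactly at the rate $\gamma^{-2}$. As the misfit cost $t$ grows, the best taste-blind regulation loses welfare of order $t^{-1/6}$, and it costs consumers at least order $t^{1/3}$ relative to full transparency. A standard that observes tastes approaches the first best at bounded prices.

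## 1. Introduction

Lenders, insurers and platforms are increasingly asked to explain the decisions of their AI models. Explanations help customers directly. They also change how closely products compete, and therefore how much firms invest in quality and what they charge.

Mohammadi, Malik, Derdenger and Srinivasan (2022), henceforth MMDS, model these forces. Their policy-maker picks one explanation level, which is either mandatory or optional. They report a tradeoff between total welfare and full explanations, and they argue that XAI fairness cannot always be guaranteed. This leaves a basic question open: which conflicts are inherent in regulating explanations, and which come from having only one number to choose?

We address this question by letting the policy-maker choose an arbitrary *XAI standard*, which specifies how much each firm explains to each customer. The standard is fixed before firms invest and cannot refer to qualities or prices. We keep the two firms and the covered market of MMDS, and we allow the general tastes and costs of Section 3. Our focus is on *taste-blind* standards, which treat customers with the same explanation needs alike, whatever their willingness to pay for quality. Every regime in MMDS is taste-blind.

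Our first finding is that **welfare and full explanations need not conflict**. When the misfit cost is large, there is a taste-blind standard under which every equilibrium is nearly first best. Almost everyone buys the same product and receives a full explanation. The standard works by restricting the explanations of the firm that sells almost nothing.

Our second finding is that **every taste-blind route to efficiency is expensive for consumers**. A welfare gap of $\gamma$ requires an average price of order $\gamma^{-2}$, and this order is attained. The lower bound covers every equilibrium, including mixed qualities and prices. It also applies to optional and unregulated XAI, provided the explanations that firms choose are taste-blind.

Third, **blindness is the cause**. A standard that observes tastes approaches the first best at bounded prices as the misfit cost grows. A boundedly informative proxy for tastes does not suffice.

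## 2. Background

### 2.1. Why Transparency Leaves a Welfare Gap

Full explanations remove horizontal differentiation and leave the vertical duopoly of Shaked and Sutton (1982). Two distortions can remain. Some customers buy the inferior product, although the better one is costless to replicate. In addition, the leader's investment responds to its marginal customer, whereas welfare depends on the average customer (Spence, 1975).

In the specification of MMDS, tastes are uniform on $[0,1]$ and quality $q$ costs $\beta q^2$. Full transparency gives qualities $2/(9\beta)$ and $0$, and the leader serves two thirds of the market. Direct integration gives welfare $4/(81\beta)$, net of the base value of the product. The first best is $1/(16\beta)$. We ask what it takes to recover the missing 21%.

### 2.2. Literature

The closest work is MMDS, which builds on Neven and Thisse (1990). Its published version (2025) uses consumer surplus as the objective. Our results describe how the two objectives conflict.

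A second stream lets a designer reshape demand. The instruments include information (Roesler and Szentes, 2017; Armstrong and Zhou, 2022), the distribution of values (Condorelli and Szentes, 2020), targeted persuasion (Dai and Koh, 2024), and restricted access to products (Li, 2026). From this literature we borrow the idea that price deviations bound the distribution of preferences. Those papers study pricing against the designed demand. Here the same demand must also induce an earlier investment by the seller, and this requirement produces the inverse-square law.

Our construction uses two classical ideas. Captive customers can pin down a firm's profit in a mixed price equilibrium (Shilony, 1977; Varian, 1980; Narasimhan, 1988). The threat that customers will leave can discipline quality (Hirschman, 1970). We also use the standard argument of undercutting the top of a price distribution.

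## 3. Theoretical Model

There is a unit mass of customers with types $(\theta,x)$. The explanation need $x$ is uniform on $[0,1]$. The taste for quality $\theta$ is independent of $x$ and has mean $\mu$. Its density $f$ is supported on $[a,b]$, where $0\le a<b$, and satisfies $0<f_0\le f\le f_1$ there.

Firm $i\in\{1,2\}$ has a fixed XAI method $e_i\in[0,1]$. The two methods may be equal or different. The firm chooses a quality $q_i\in[0,\bar q]$ at cost $c(q_i)$ and a price $p_i\ge0$. The cost is twice continuously differentiable, with

$$c(0)=0,\qquad c''>0,\qquad 0\le c'(0)<\mu<c'(\bar q).$$

A customer who buys from firm $i$ obtains

$$V+\theta q_i-p_i-m_i,\qquad m_i=t(1-\xi_i)|x-e_i|.$$

Here $\xi_i$ is the XAI level, $m_i$ is the misfit, and $t$ is the misfit cost. The market is covered: each customer buys from the firm she prefers, and ties are split equally. The MMDS specification is a special case, apart from the cap $\bar q$, which can be any number above $1/(4\beta)$.

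### 3.1. XAI Standards

A *standard* is a pair of measurable functions $\xi_i(\theta,x)\in[0,1]$. It prescribes exact levels, so it can require a firm to withhold explanations. It is **taste-blind** if both functions depend only on $x$.

MMDS call an outcome vertically fair if customers with the same $x$ receive the same XAI level. Taste-blindness imposes this requirement on each firm separately.

### 3.2. The Game

- **Stage 0:** The standard is announced.
- **Stage 1:** Firms simultaneously choose qualities.
- **Stage 2:** Firms observe the qualities and simultaneously choose prices.

An *equilibrium* is a subgame-perfect equilibrium. Firms may randomize, and they may observe a public random signal before each stage. Each price distribution must have bounded support. This excludes the unbounded mixtures that arise even in homogeneous Bertrand competition (Baye and Morgan, 1999).

### 3.3. The Policy-Maker's Problem

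Let $W$ be expected total welfare, net of $V$. In the first best, one firm serves everyone with full explanations at the quality $q^*$ solving $c'(q^*)=\mu$. This gives $W^*=\mu q^*-c(q^*)$.

The **welfare gap** of an equilibrium is $\gamma=W^*-W$. Its **average price** $P$ is the expected payment per customer. Consumer surplus is at most $V+b\bar q-P$.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $f$, $c$ and $\bar q$. Their values may change between occurrences.

## 4. Taste-Blind XAI Regulation

### 4.1. The Inverse-Square Law

**Theorem 1.**

*In the model of Section 3, the following hold.*

*(a) For every $t\ge1$, every taste-blind standard and every equilibrium,*

$$\gamma\ \ge\ \kappa\max\{(1+P)^{-1/2},\ t^{-1/6}\}.$$

*(b) For every $M\ge C$ and $t\ge M^3$, there is a taste-blind standard that has an equilibrium and all of whose equilibria satisfy*

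$$\gamma\le CM^{-1/2},\qquad |P-M|\le C.$$

*Under this standard, firm 1 explains fully to everyone, and its expected market share is at least $1-CM^{-3/2}$.*

The proofs are in Appendices A2 and A3.

### 4.2. How the Standard Works

In part (b), firm 2's explanations divide customers into three groups according to $x$.

Table 1. The standard in Theorem 1(b). The constant $B$ does not depend on $M$.

| Group | Mass | Misfit at firm 2 | Role |
|---|---|---|---|
| Main | almost 1 | about $M$ | buys from firm 1 |
| Test | order $1/M$ | about $M-B$ | tempts firm 2 if firm 1's quality falls |
| Niche | order $1/M^2$ | about $0$ | gives firm 2 a secure profit |

Firm 2 can charge a high price to its niche or a low price to attract the test group. We choose $B$ so that the second option becomes the better one when firm 1's quality advantage falls below roughly $q^*$. Firm 1's revenue is then bounded, up to a small error, by the kinked schedule

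$$M+aq^*+\min\{a(q_1-q^*),\ b(q_1-q^*)\},$$

and it nearly attains this bound just above $q^*$. Since $a<c'(q^*)<b$, firm 1 chooses a quality near the kink. Firm 2 rarely has to carry out its threat, so little welfare is lost.

### 4.3. Why No Taste-Blind Standard Does Better

The intuition for part (a) has three steps.

First, every group defined by $x$ contains customers who care little about quality. A leader that serves nearly everyone prices for those customers and underinvests, unless its rival's behavior rewards higher quality.

Second, at price $P$ a group affects the leader's incentives only if its mass is at least of order $1/P$. The rival leaves such a group alone only if it already earns revenue of that order.

Third, a small rival with revenue $R_2$ causes a welfare loss of order at least $\sqrt{R_2}$, in every mixed equilibrium. Hence $\gamma$ is at least of order $P^{-1/2}$.

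Prices also cannot be too high. Customers near $e_2$ are well served by firm 2 under any standard, which guarantees it revenue of order $P^2/t$. The resulting loss is of order $P/\sqrt t$. The two losses balance at $P=t^{1/3}$.

## 5. Regulatory Insights

### 5.1. Maximizing Welfare Harms Consumers

Let $\gamma^*(t)$ be the infimum of the welfare gap over all taste-blind standards and their equilibria.

**Proposition 1.**

*For all sufficiently large $t$,*

$$\kappa t^{-1/6}\le\gamma^*(t)\le Ct^{-1/6}.$$

*In any equilibrium of a taste-blind standard with gap at most $2\gamma^*(t)$, consumer surplus is at least $\kappa t^{1/3}$ lower than in any equilibrium under full transparency.*

*Proof.* The first claim is Theorem 1 with $M=t^{1/3}$. Part (a) then gives $1+P\ge\kappa t^{1/3}$. Under full transparency, Lemma 3 below bounds the average price independently of $t$, so consumer surplus is at least $V-C$. ■

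### 5.2. Optional XAI, Unregulated XAI, and Noisy Profiling

**Proposition 2.**

*Theorem 1(a) remains valid in each of the following settings.*

*(i) The taste-blind standard is the publicly observed, possibly random, result of choices by the firms and the policy-maker at stage 0.*

*(ii) The standard also depends on a signal about the customer, and the density of $\theta$ conditional on $x$ and the signal lies between two fixed positive bounds on $[a,b]$. The constant $\kappa$ then depends on those bounds.*

Part (i) includes optional XAI, minimum explanation levels and unregulated XAI. The proof is at the end of Appendix A2.

### 5.3. Standards That Observe Tastes

**Theorem 2.**

*For all $t\ge C$, there is a standard depending on $(\theta,x)$ that has an equilibrium and all of whose equilibria satisfy*

$$\gamma\le Ct^{-1/2},\qquad P\le C.$$

*Firm 1 explains fully to everyone, and its expected market share is at least $1-Ct^{-1/2}$. The standard does not depend on the cost function.*

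The proof is in Appendix A4. Outside a small niche, firm 2 gives its best explanations to customers with average taste. Those customers become firm 1's marginal customers, which removes Spence's distortion. We do not claim that the resulting price is below the price under full transparency.

## 6. Conclusion

When explanations matter enough, a policy-maker in this duopoly can give almost everyone a full explanation and come arbitrarily close to the first best. The unavoidable conflict is among three other goals: **a vanishing welfare gap, taste-blindness, and bounded prices**. Any two can be achieved, but all three cannot.

Table 2. Three policies as $t$ grows.

| Policy | Taste-blind | Welfare gap | Average price |
|---|---|---|---|
| Full transparency | yes | bounded away from 0 | bounded |
| Nearly optimal taste-blind standard | yes | order $t^{-1/6}$ | at least order $t^{1/3}$ |
| Standard of Theorem 2 | no | at most order $t^{-1/2}$ | bounded |

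The standard of Theorem 1(b) establishes a limit and is not a policy recommendation. It shows that total welfare can be a poor guide to taste-blind regulation, because the last gains require arbitrarily large transfers from consumers.

## 7. Suggestions for Future Work

The exponents in Theorem 1 are sharp, but we have not optimized the constants. The results therefore do not identify the best standard at a given small $t$. The lower bound uses the assumption of two firms. A third firm, an outside option, or a rule that conditions on audited quality could change the tradeoff. It also remains open how much of Theorem 1(b) survives if the policy-maker can impose only minimum explanation levels.

# Appendix: Proofs

## A1. Four Lemmas on Price Competition

Fix a standard and a pair of qualities. Put

$$\Delta=q_1-q_2,\qquad Z=\theta\Delta+m_2-m_1.$$

Write $p$ and $y$ for the independent random prices of firms 1 and 2 in a price equilibrium. A customer buys from firm 1 if $Z>p-y$ and from firm 2 if $Z<p-y$.

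Let $D_i(\cdot)$ be firm $i$'s expected demand as a function of its own price. Let $R_i$ be its equilibrium revenue and $s_i$ its expected share. Almost surely $pD_1(p)=R_1$ and $yD_2(y)=R_2$, so $p\ge R_1$ and $y\ge R_2$. The tops of the two supports are $\bar p$ and $\bar y$.

By charging $\eta>0$, firm 2 attracts everyone with $Z<R_1-\eta$. Hence

$$\Pr(Z<R_1-\eta)\le R_2/\eta.\tag{1}$$

**Lemma 1. A Moment Identity**

*If $R_1,R_2>0$, then*

$$R_1E[p^{-2}]=R_2E[y^{-2}].$$

*The common value $J$ satisfies $s_i^2/R_i\le J\le s_i/R_i$ for $i=1,2$.*

*Proof.* Let $|k|<\min\{R_1,R_2\}$. Raising $p$ by $k$ and lowering $y$ by $k$ produce the same price difference. Since neither deviation is profitable,

$$1=E D_1(p+k)+E D_2(y-k)\le R_1E\frac1{p+k}+R_2E\frac1{y-k}.$$

Equality holds at $k=0$, so the derivative of the right side vanishes there. This is the identity.

Next, $s_1=R_1E[1/p]$. Jensen's inequality gives $J\ge s_1^2/R_1$, and $p\ge R_1$ gives $J\le s_1/R_1$. The argument for firm 2 is the same. ■

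Call a price equilibrium *lopsided* if $R_1>0$ and $R_2\le R_1/100$. Define

$$\Lambda=E[Z^+\,\mathbf 1\{\text{the customer buys from firm 2}\}].$$

**Lemma 2. The Cost of a Small Rival**

*(i) If the equilibrium is not lopsided, then $s_2\ge1/200$.*

*(ii) If it is lopsided, then $R_2\le8\Lambda$. If in addition $Z$ has a density bounded by $\phi$, then $R_2\le128\phi\Lambda^2$.*

*Proof.* (i) If $R_1=0$, firm 1 sells nothing at any positive price. It therefore sells only to indifferent customers, and $s_1\le1/2$. Otherwise $R_2>R_1/100>0$. Lemma 1 gives $s_2\ge s_1^2/100$, which implies $s_2\ge1/200$.

(ii) We may assume $R_2>0$. Let $\underline y$ be the bottom of firm 2's support. Lemma 1 gives $s_2^2\le R_2/R_1\le1/100$, so $J\ge0.81/R_1$. Prices $y>R_1/4$ contribute at most $16R_2/R_1^2\le0.16/R_1$ to $J=R_2E[y^{-2}]$. Thus

$$E[D_2(y);\,y\le R_1/4]=R_2E[y^{-1};\,y\le R_1/4]\ge0.65\,\underline y/R_1.$$

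Doubling an optimal price loses at least half of firm 2's sales. If $y\le R_1/4$, the lost customers have $Z\ge p-2y\ge R_1/2$. Therefore

$$\Lambda\ge\frac12\cdot\frac{R_1}2\cdot\frac{0.65\,\underline y}{R_1}\ge\frac{\underline y}8.$$

The first claim follows from $R_2\le\underline y$.

With the density bound, almost every $y$ satisfies $D_2(y)/2\le D_2(y)-D_2(2y)\le\phi y$. Hence $R_2\le2\phi\underline y^2\le128\phi\Lambda^2$. ■

**Lemma 3. A Bound on Revenues**

*If $\Pr(|Z|\ge z)\le A/z$ for all $z>0$, where $A>0$, then $R_1,R_2\le402A$.*

*Proof.* By charging $R_i/2$, the rival of firm $i$ earns at least $R_i/2-A$. It is therefore enough to rule out $R_1,R_2>200A$. Suppose both inequalities hold.

After possibly exchanging the firms, we claim that

$$R_1\le\bar p\,E_y\min\{1/2,\ \Pr(Z\ge\bar p-y)\}.\tag{2}$$

If both firms have atoms at their top prices, choose a firm whose share at $(\bar p,\bar y)$ is at most $1/2$. Otherwise, say firm 2 has no such atom. Letting optimal prices approach the tops gives

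$$R_1\le\bar p\,E_y\Pr(Z\ge\bar p-y),\qquad R_2\le\bar y\,E_p\Pr(Z\le p-\bar y).$$

The integrands are almost surely bounded by $\Pr(Z>\bar p-\bar y)$ and $\Pr(Z\le\bar p-\bar y)$, respectively. One of these is at most $1/2$, which proves (2).

Put $T(k)=\Pr(y\ge\bar p-k)$. The price $\bar p-k-10A$ sells at least $0.9\,T(k)$. Since $\bar p>200A$,

$$T(10A)\le\frac{R_1}{0.81\bar p},\qquad T(\bar p/2)\le\frac{R_1}{0.405\bar p}.$$

Splitting the expectation in (2) at these two thresholds gives

$$R_1\le\bar p\left[\tfrac12T(10A)+\tfrac1{10}T(\bar p/2)+2A/\bar p\right]\le0.87R_1+2A.$$

This contradicts $R_1>200A$. ■

**Lemma 4. Revenue After a Quality Cut**

*Let the standard be taste-blind. Fix $\tau\in(a,b]$ and put $\alpha=\Pr(\theta\le\tau)$. Suppose firm 1 lowers its quality by $d>0$, where either $\Delta>d$ or $\tau=b$. In every subsequent price equilibrium, its revenue is at least*

$$R_1-\tau d-2\sqrt{R_1R_2/\alpha}.$$

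*Proof.* After the cut, $Z$ becomes $Z'=Z-\theta d$. We claim that, for every $z$,

$$\Pr(Z'<z-\tau d)\le\Pr(Z<z)/\alpha.\tag{3}$$

This is immediate if $\tau=b$. Otherwise condition on $x$, which fixes $m_1$ and $m_2$.

- If $\tau\Delta+m_2-m_1<z$, then $\Pr(Z<z\mid x)\ge\alpha$, so the conditional inequality holds.
- If $\tau\Delta+m_2-m_1\ge z$, then $Z'<z-\tau d$ forces $\theta(\Delta-d)<\tau(\Delta-d)$. Hence $\theta<\tau$ and $Z<z$.

This proves (3).

Take $z=R_1-\eta$ and let firm 1 price just below $z-\tau d$. By (1) and (3), it secures

$$R_1-\tau d-\eta-\frac{R_1R_2}{\alpha\eta}$$

against any nonnegative rival price. This bound is trivial if $z-\tau d\le0$. Now optimize over $\eta>0$. ■

## A2. Proof of Theorem 1(a)

The function $(1+P)^{-1/2}$ is convex. By Jensen's inequality, it suffices to prove the bounds conditional on the first public signal. We may thus take $q_1$ and $q_2$ to be independent. We may also assume that $\gamma$ is below a small constant, since otherwise the claim holds for small $\kappa$.

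An *outcome* is a pair of qualities together with the price equilibrium that follows. Its welfare loss is

$$\ell=\big[W^*-\mu\max_jq_j+c(q_1)+c(q_2)\big]+E\big[\theta(\max_jq_j-q_i)+m_i\big],$$

where $i$ is the firm the customer chooses. Both terms are nonnegative, the second is at least $\Lambda$, and $E\ell=\gamma$.

**Step 1: One firm leads.** Put $\tau=(a+\mu)/2$. Fix $d>0$ with $3d<q^*$ and $c'(q^*-2d)>\tau$. Let $I=[q^*-d,q^*+d]$. Call an outcome *good* if $q_1\in I$ and $q_2\le d$. In a good outcome $\Delta>d$, and taste-blindness implies that $Z$ has a density bounded by $f_1/d$.

The first term of $\ell$ vanishes only at $(q^*,0)$ and $(0,q^*)$. By compactness, outcomes that are neither good nor mirror images of good outcomes have probability at most $C\gamma$.

Let $\pi_i=\Pr(q_i\in I)$, and label the firms so that $\pi_1\ge\pi_2$. Independence gives

$$\pi_1\pi_2+(1-\pi_1)(1-\pi_2)\le C\gamma.$$

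Hence $\pi_1\ge1/2$ and $\pi_2\le C\gamma$. Setting $\tilde\ell=\ell+\mathbf 1\{\text{not good}\}$, we obtain $E\tilde\ell\le C\gamma$.

A good outcome has $\ell\ge d\,s_2^2/(2f_1)$, because any mass $s_2$ of customers has total taste at least $s_2^2/(2f_1)$. By Lemma 2(i),

$$\text{every outcome that is not lopsided has }\tilde\ell\ge\kappa.\tag{4}$$

**Step 2: A reference outcome.** By Markov's inequality, some outcome has both $\tilde\ell\le C\gamma$ and $R_1\le3P$. Since $\gamma$ is small, this outcome is good and lopsided, and its loss is at most 1. Mark its quantities with a superscript 0. Lemma 2(ii) and (1) give

$$R_2^0\le\min\{8,\,C\gamma^2\},\qquad \Pr(Z^0<R_1^0/2)\le2R_2^0/R_1^0.\tag{5}$$

Either firm can charge $z>0$ and attract all customers who prefer its product by more than $z$. Thus $\Pr(|Z^0|\ge z)\le2R_1^0/z$. In every other outcome $|Z-Z^0|\le2b\bar q$, so Lemma 3 applies with $A=4R_1^0+4b\bar q$. Every outcome therefore satisfies

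$$R_1,R_2\le C(1+R_1^0).\tag{6}$$

**Step 3: Every outcome has $R_2\le C\tilde\ell^{\,2}$.** For a good, lopsided outcome this is Lemma 2(ii). For a lopsided outcome that is not good, use $R_2\le8\ell$ and $\tilde\ell\ge1$.

Now take an outcome that is not lopsided. We show that $\tilde\ell\ge\kappa(1+R_1^0)$, which suffices by (4) and (6).

If $R_1^0\le\max\{6400,8b\bar q\}$, this follows from (4). Otherwise (5) shows that all but a mass $1/400$ of customers have $m_2\ge Z^0-b\bar q\ge R_1^0/4$. Since $s_2\ge1/200$, firm 2 serves an expected mass of at least $1/400$ of these customers. Hence $\ell\ge R_1^0/1600$.

Combining this step with (6), every outcome satisfies

$$\sqrt{R_1R_2}\le C\sqrt{1+R_1^0}\ \tilde\ell.\tag{7}$$

**Step 4: The incentive to invest.** Let firm 1 replace each $q_1\in I$ by $q_1-d$. Each replacement saves at least $d\,c'(q^*-2d)$.

Apply Lemma 4 with $\tau$ in good outcomes and with $b$ in the others. By (7), the revenue lost is at most $\tau d+C\sqrt{1+R_1^0}\,\tilde\ell$. The deviation is unprofitable and $\pi_1\ge1/2$, so

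$$\tfrac d2\,[c'(q^*-2d)-\tau]\le C\gamma\sqrt{1+R_1^0}.\tag{8}$$

The left side is a positive constant, and $R_1^0\le3P$. This proves $\gamma\ge\kappa(1+P)^{-1/2}$.

**Step 5: The bound in $t$.** Suppose $R_1^0>4b\bar q$. Customers with $t|x-e_2|\le R_1^0/4$ then have $Z^0<R_1^0/2$. Their mass is at least $\min\{1,R_1^0/(4t)\}$. By (5), it is at most $2R_2^0/R_1^0\le1/50$. Thus

$$(R_1^0)^2\le8tR_2^0\le Ct\gamma^2.$$

In all cases, therefore, $1+R_1^0\le C(1+\gamma\sqrt t)$. Substituting into (8) gives $\gamma^2+\gamma^3\sqrt t\ge\kappa$. Since $t\ge1$, this implies $\gamma\ge\kappa t^{-1/6}$. ■

**Proof of Proposition 2.** For (i), condition on the realized standard and use Jensen's inequality.

For (ii), blindness was used only to bound the density of $Z$ and to prove (3). Both arguments work after conditioning on $x$ and the signal. For $\tau<b$, replace $\alpha$ by $\tau-a$ times the lower bound on the conditional density. ■

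## A3. Proof of Theorem 1(b)

Define the constants

$$Y=2\bar q/f_0,\qquad B=Y+(b-a)q^*,\qquad w=B+b\bar q+1,\qquad K=18w^2.$$

For large $M$, put

$$\rho=K/M,\qquad \varepsilon=\rho/M,\qquad h=\rho/Y.$$

The *niche* is the mass $\varepsilon$ of customers whose $x$ is closest to $e_2$. The *test group* is given by any disjoint set of $x$-values of mass $h$. The rest form the *main group*, whose mass is at least $1/2$. Set $m_1=0$ and

$$m_2=\rho|x-e_2|+\begin{cases}0&\text{in the niche},\\ M-B&\text{in the test group},\\ M&\text{in the main group}.\end{cases}$$

Outside the niche, $t|x-e_2|\ge M^3\varepsilon/2\ge M+1$. These misfits therefore come from a feasible taste-blind standard.

For all qualities, $|Z|\le w$ in the niche and $|Z-M|\le w$ elsewhere. The term $\rho|x-e_2|$ makes $Z$ atomless. Hence payoffs are continuous, and every price in a support is optimal.

Steps 1–3 apply to every price equilibrium.

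**Step 1: Firm 2 earns about $\rho$.** By charging $M-w$, firm 1 earns at least $(M-w)(1-\varepsilon)$. So $p\ge R_1\ge M-2w$. Firm 2 can therefore sell to the entire niche at $M-3w$, which gives

$$R_2\ge\rho(1-3w/M)\ge\rho/2.$$

For $k\ge2w$, firm 2's price $k-w$ wins everyone whenever $p\ge M+k$. Thus

$$\Pr(p\ge M+k)\le2R_2/k.\tag{9}$$

Let $\sigma$ be firm 2's share at $(\bar p,\bar y)$, and let $\pi=\Pr(y\ge\bar p-M-w)$. Then

$$0<D_1(\bar p)\le\pi(1-\sigma),\qquad D_1(\bar p-2w)\ge\pi(1-\varepsilon).$$

Optimality of $\bar p$ gives $\sigma\le\varepsilon+2w/\bar p\le3w/M$. Since $\rho/2\le R_2\le\sigma\bar y$, we have $\bar y\ge K/(6w)=3w$.

Separating niche sales from other sales at $\bar y$ gives

$$R_2\le\varepsilon\bar y\Pr(p\ge\bar y-w)+\sigma\bar y\Pr(p\ge M+\bar y-w).$$

By (9), the second term is at most $3\sigma R_2$. If $\bar y>M+3w$, then (9) also bounds the first term by $2\rho R_2$, which is impossible for large $M$. So $\bar y\le M+3w$ and $(1-3\sigma)R_2\le\varepsilon(M+3w)$. We conclude that

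$$|R_2-\rho|\le C\rho^2,\qquad \bar p\le\bar y+M+w\le3M.\tag{10}$$

**Step 2: Two upper bounds on firm 1's revenue.** Put

$$X=\big(p-M-\min\{a\Delta,b\Delta\}\big)^+.$$

Suppose $X\ge k\ge4\rho$. Then firm 2's price $k/2$ wins at least a fraction $\min\{1,f_0k/(4\bar q)\}$ of the main group. By (10),

$$\Pr(X\ge k)\le C\rho\,(k^{-2}+k^{-1})\qquad(k>0).\tag{11}$$

For $k<4\rho$ this bound is trivial. Integrating it from $\sqrt\rho$ to $3M$ gives $EX\le C\sqrt\rho$.

Let $L=Ep-R_1=E[p\,\mathbf 1\{\text{the customer buys from firm 2}\}]$. Since $\min\{a\Delta,b\Delta\}\le aq_1$,

$$R_1+L\le M+aq^*+a(q_1-q^*)+C\sqrt\rho.\tag{12}$$

At the price $(R_2+\rho^2)/h\le Y+C\rho$, firm 2 cannot win the whole test group with certainty, since it would then earn more than $R_2$. Test customers have $Z\le M-B+bq_1+\rho$. The bottom of firm 1's support is therefore at most $M-B+Y+bq_1+C\rho$, and

$$R_1\le M+aq^*+b(q_1-q^*)+C\rho.\tag{13}$$

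**Step 3: A lower bound above the kink.** Put $\eta=(b-a)(\Delta-q^*)$. We show that, for a sufficiently large constant $H$,

$$\eta\ge H\sqrt\rho\quad\Longrightarrow\quad R_1\ge M+a\Delta-C\sqrt\rho.\tag{14}$$

The constants $C$ in this step do not depend on $H$. Note that $\eta\le Y/2$, because $f_0(b-a)\le1$.

Let $g=M+a\Delta-R_1\le3w$. We may assume $g\ge0$. Now let $\pi=\Pr(y\le B)$. At the price $M+a\Delta$, firm 1 keeps the main group, and it also keeps the test group when $y>B$. Hence

$$g\le2M(\varepsilon+h\pi)\le C(\rho+\pi).\tag{15}$$

If $\pi=0$ we are done. Otherwise let $\tilde y$ be the largest point of firm 2's support in $[0,B]$. We examine where firm 2's revenue at $\tilde y$ comes from.

*The niche* yields at most $B\varepsilon\le C\rho^2$.

*The test group* yields at most $h(Y-\eta+EX)$. To see this, fix $p$ and put $v=Y-\eta+X$. Then

$$v\ge p-M+B-b\Delta,\qquad v\ge Y/2=\bar q/f_0.$$

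At a price $y\ge v$, a test customer buys from firm 2 only if $\theta<b-(y-v)/\Delta$. The fraction that buys is thus at most

$$\big(1-f_0(y-v)/\bar q\big)^+\le(2-y/v)^+.$$

Revenue per test customer is therefore at most $v$. The same bound is obvious for $y\le v$.

*The main group* must supply the remainder. Let $n(p)$ be the mass of main customers who buy from firm 2 at $(p,\tilde y)$. By (10) and $EX\le C\sqrt\rho$, for large $H$,

$$\tilde y\,E\,n(p)\ge\rho\eta/(2Y).\tag{16}$$

We have $n(p)=0$ if $X\le\tilde y$, and $n(p)\ge1/2$ if $X\ge w$. At any price $p$ in its support, firm 1 loses the share $(p-R_1)/p$. This share is at least $\pi n(p)$, so

$$\pi\,n(p)\le2(X+g)/M.\tag{17}$$

By (11), we can choose $k_0=C/\eta\ge w$ so that $B\Pr(X>k_0)\le\rho\eta/(4Y)$. There are two cases.

If $\Pr(w\le X\le k_0)>0$, then (17) gives $\pi\le4(k_0+g)/M\le C\rho/\eta$.

Otherwise, (16) and (17) give

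$$\frac{\rho\eta}{4Y}\le\frac{2\tilde y}{M\pi}\,E[X+g;\ \tilde y<X<w].$$

For $k\le w$, (11) reads $\Pr(X\ge k)\le C\rho/k^2$. Therefore

$$\tilde y\Pr(X>\tilde y)\le\min\{\tilde y,\,C\rho/\tilde y\}\le C\sqrt\rho$$

and

$$\tilde y\,E[X;\ \tilde y<X<w]\le\tilde y^2\Pr(X>\tilde y)+\tilde y\int_{\tilde y}^w\Pr(X>k)\,dk\le C\rho.$$

Since $M\rho=K$, both cases give $\pi\le C(g\sqrt\rho+\rho)/\eta$. By (15),

$$g\le C\rho+C(g+\sqrt\rho)/H.$$

Taking $H$ large proves (14).

**Step 4: Qualities and welfare.** Take any equilibrium and condition on the first public signal. Firm 2's revenue never exceeds $2\rho$, and zero quality costs nothing. Hence $c(q_2)\le2\rho$ and $q_2\le C\sqrt\rho$ almost surely.

Firm 1 can therefore choose $q^*+C\sqrt\rho$, with $C$ large enough that (14) applies. Its equilibrium profit satisfies

$$E[R_1-c(q_1)]\ge M+aq^*-c(q^*)-C\sqrt\rho.$$

Let $\lambda=(\mu-a)/(b-a)\in(0,1)$. Averaging (12) and (13) with weights $1-\lambda$ and $\lambda$ gives

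$$R_1+(1-\lambda)L\le M+aq^*+\mu(q_1-q^*)+C\sqrt\rho.$$

The last two inequalities imply

$$E\big[W^*-\mu q_1+c(q_1)\big]+(1-\lambda)EL\le C\sqrt\rho.$$

Both terms on the left are nonnegative.

A customer who buys from firm 2 instead of firm 1 reduces welfare by $Z\le p$. Since $m_1=0$,

$$\gamma\le E\big[W^*-\mu q_1+c(q_1)+c(q_2)+L\big].\tag{18}$$

Thus $\gamma\le C\sqrt\rho\le CM^{-1/2}$. Since $p\ge M/2$, firm 2's expected share is at most $2EL/M\le CM^{-3/2}$. Step 1 and (12) give $|P-M|\le C$.

**Step 5: Existence.** We use the following case of the theorem of Harris, Reny and Robson (1995). A game with finitely many players and stages, observed past actions, compact metric action sets and continuous payoffs has a subgame-perfect equilibrium when public randomization is allowed at each stage.

Apply it with prices restricted to $[0,10M]$. Step 1 uses only deviations in this range, so both firms price at most $3M$ in every subgame. A price above $10M$ then sells nothing. The same strategies therefore form an equilibrium of the unrestricted game. ■

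## A4. Proof of Theorem 2

In this section put

$$w=b\bar q+1,\qquad M=5w+16\bar q/f_0,\qquad \varepsilon=2(M+2b\bar q)/t.$$

Take $t$ large enough that $\varepsilon\le1/4$. The niche is again the mass $\varepsilon$ of customers closest to $e_2$. Set $m_1=0$ and

$$m_2=\begin{cases}|x-e_2|&\text{in the niche},\\ M+2\bar q\,|\theta-\mu|&\text{elsewhere}.\end{cases}$$

This standard is feasible, and $Z$ is atomless.

In the niche, $|Z|\le w$. Elsewhere, $Z$ is a V-shaped function of $\theta$ with absolute slopes between $\bar q$ and $3\bar q$. Its range there is an interval $[z_0,z_1]$ with

$$z_0=M+\mu\Delta,\qquad z_1-z_0\ge\bar q(b-a)/2.$$

On this interval, $Z$ has density at least $f_0/(4\bar q)$.

Take any price equilibrium. Firm 1 can charge $z_0$, so

$$R_1\ge(1-\varepsilon)z_0\ge2w+8\bar q/f_0.$$

Firm 2 can then sell to the niche at the price $w$, so $R_2>0$.

Suppose $\bar p-\bar y>z_0$, and let $\pi=\Pr(\bar p-y\le z_1)$. Then $0<D_1(\bar p)\le\pi$. Cutting $\bar p$ by a small $k$ raises demand by at least $\pi f_0k/(4\bar q)$. Revenue rises by at least

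$$k\pi\big[(\bar p-k)f_0/(4\bar q)-1\big]>0,$$

a contradiction.

Hence $\bar p-\bar y\le z_0$. At $\bar y$, firm 2 sells only to the niche, so

$$R_2\le\varepsilon\bar y\Pr(p\ge\bar y-w).$$

If $\bar y\ge2(z_1+w)$, the price $\bar y/2$ wins everyone on the event $p\ge\bar y-w$ and earns more than $R_2$. Thus $\bar y\le C$, $\bar p\le C$ and $R_2\le C\varepsilon$.

Firm 2's deviation to $k/2$ now gives $\Pr(p\ge z_0+k)\le C\varepsilon/k^2$ for $0<k\le\bar p$. Integrating, $Ep\le z_0+C\sqrt\varepsilon$. Therefore

$$L=Ep-R_1\le C\sqrt\varepsilon,\qquad |R_1-M-\mu\Delta|\le C\sqrt\varepsilon.$$

At the quality stage, $c(q_2)\le C\varepsilon$, so $q_2\le C\sqrt\varepsilon$. Firm 1's profit at any $q_1$ is then within $C\sqrt\varepsilon$ of $M+\mu q_1-c(q_1)$. Optimality gives

$$E[\mu q_1-c(q_1)]\ge W^*-C\sqrt\varepsilon.$$

Inequality (18) applies because $m_1=0$, and it yields $\gamma\le C\sqrt\varepsilon\le Ct^{-1/2}$. Prices are bounded, and $s_2\le L/R_1\le Ct^{-1/2}$. Existence follows as in Step 5 of Appendix A3, with a sufficiently large price cap. ■
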